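# The Worst-Case Convergence Exponent of Two-Stage Constrained Semialgebraic Volume Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jasour and Lagoa proposed a two-stage semidefinite scheme for maximizing the volume of a semialgebraic set $S_1(a)$ subject to $S_1(a)\subseteq S_2(a)$. We bound its convergence rate for $n$ states, $m$ design parameters and data of degree $D$, where $n,m,D\ge2$. We assume that the measure has a bounded density, that no polynomial defining $S_1(a)$ vanishes identically, and that the optimal value is approached by strictly feasible designs. With a fixed acceptance margin and no tolerance on containment, the best design accepted at degree $d$ loses volume $O(d^{-1/\kappa})$. The worst-case $\kappa$ lies between $D^{(n-1)(m-1)}/(2m+2)$ and $(4D)^{(n+3)(m+3)}$, so it is exponential in the *product* of the two dimensions. The lower bound holds with a convex body $S_1(a)$, a polyhedron $S_2(a)$, an affine objective and a Lipschitz error bound. For odd $D$, a variant shows that a tolerance on containment does not help. For $D\ge3$, another variant gives a similar lower bound for every method that proves containment by a Putinar or Schmüdgen certificate.

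## I. Introduction

Let $\chi=[-1,1]^n$ and $\mathcal A=[-1,1]^m$. Given polynomials of degree at most $D$, consider the sets

$$S_1(a)=\{x\in\chi:\ P_{1j}(x,a)\ge0,\ j=1,\dots,o_1\},$$
$$S_2(a)=\{x\in\chi:\ P_{2i}(x,a)\ge0,\ i=1,\dots,o_2\}.$$

For a finite measure $\mu_x$ on $\chi$, put $F(a)=\mu_x(S_1(a))$. The constrained volume optimization problem of Jasour and Lagoa [1] is

$$P^*=\sup_{a\in\mathcal A_F}F(a),\qquad \mathcal A_F=\{a\in\mathcal A:\ S_1(a)\subseteq S_2(a)\}.\tag{1}$$

It models the search for large invariant sets and regions of attraction. The method of [1] has two stages. The first approximates $\mathcal A_F$ from inside by a sublevel set of a polynomial of degree $d$. The second maximizes the volume over that set by a moment relaxation of order $r$. No rate is given there.

This paper shows how good a rate can be. Two numbers appear throughout:

$$L=D^{(n-1)(m-1)},\qquad U=(4D)^{(n+3)(m+3)}.$$

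Under the assumptions of Section III, $d$ and $r$ of order $\varepsilon^{-U}$ give accuracy $\varepsilon$. On one explicit instance, $d$ must be at least of order $\varepsilon^{-L/(2m+2)}$. For example, with four states, four parameters and quadratic data, the first stage can reject every design until $d$ reaches $2^{512}-1$.

### A. Previous Work

The second stage comes from chance optimization [2], which extends the volume hierarchy of [3]. The first stage is related to Lasserre's approximations of sets defined with quantifiers [4]. For the volume of a fixed set, rates were proved by Korda and Henrion [5] and improved to polynomial rates by Schlosser, Tacchi and Lazarev [6]. We know of no earlier rate for (1).

For polynomial optimization, the convergence exponent was long bounded in terms of a Łojasiewicz exponent [7]. It is now known to be universal. The error at level $k$ is $O(\log^4k/k^2)$ for every Archimedean description [8], [9], and $O(k^{-4})$ when active gradients are linearly independent [8]. Our lower bound shows that the scheme of [1] has no universal exponent, even under that regularity condition.

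Several ingredients are borrowed.

- Chains of $D$-th powers are the classical source of exponents $D^n$ [10], [11]. Using one universally quantified block several times is familiar from lower bounds for quantifier elimination [12].
- The product $nm$ occurs in upper bounds for quantifier elimination [13] and for semi-infinite error bounds [14]. As in [14], we write optimality conditions with $m+1$ copies of $x$. Quantifier elimination would give estimate (12) below with exponent $D^{O(nm)}$; we make the exponent explicit.
- The cubed constraint in Theorem 4, and its analysis by Markov's inequality, follow Stengle [15].
- Lemma 2 combines the penalty method of [16] with truncation arguments of the kind used in [9], [17].

### B. The Sequel

Section II collects preliminary results. Section III describes the scheme and states the main theorem. Sections IV and V give the lower and upper bounds. Section VI treats invariant sets, and Section VII concludes. Proofs are in the appendices.

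## II. Notation and Preliminary Results

On a cube $[-1,1]^N$, $\lambda$ denotes normalized Lebesgue measure and $\|q\|$ the supremum norm of a function. Vectors carry the maximum norm. For polynomials in $z\in\mathbb R^N$, the truncated quadratic module $Q_\ell(g_1,\dots,g_s)$ consists of the sums

$$\sigma_0+\sum_j\sigma_jg_j+\sum_k\sigma'_k(1-z_k^2),$$

where the multipliers are sums of squares and every term has degree at most $\ell$. The truncated preordering also allows products of the generators.

**Lemma 1** (classical [18], [19]). *Let $q\ne0$ have degree at most $d$ on $[-1,1]^N$, where $d\ge1$.*

1. *(Markov) $\|\partial_kq\|\le d^2\|q\|$.*
2. *(Nikolskii) $\|q\|\le(d+1)^{2N}\int|q|\,d\lambda$.*
3. *(Remez, Brudnyi–Ganzburg) $\lambda\{|q|\le\eta\|q\|\}\le4N\eta^{1/d}$.*
4. *(Jackson) A $K$-Lipschitz function on the cube is uniformly within $\eta$ of a polynomial of degree $O_N(1+K/\eta)$.*

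The next lemma is a crude effective Positivstellensatz. Its point is that the exponent does not depend on the generators.

**Lemma 2.** *Let $R\ge2$, and let $f,g_1,\dots,g_s$ have degree and norm at most $R$ on $[-1,1]^N$. Suppose that $f\ge1/R$ at every point of the cube where all $g_j\ge-1/R$. Then $f\in Q_\ell(g_1,\dots,g_s)$ with $\ell\le CR^{50N}$, where $C$ depends only on $N$ and $s$.*

*Proof.* See Appendix A.

Let $g_1,\dots,g_s$ be polynomials of degree at most $D$ in $(u,z)\in\mathbb R^k\times\mathbb R^l$. Call $(u,h)\in\mathbb R^k\times\mathbb R$ *critical* if there are $z$ and $w\in\mathbb R^s$ with

$$\sum_jw_j=1,\qquad\sum_jw_j\nabla_zg_j(u,z)=0,\qquad g_j(u,z)=h\ \text{ whenever }w_j\ne0.\tag{2}$$

**Lemma 3.** *There are a constant $C$ and finitely many nonzero real polynomials $q(u)$ of degree at most $(4D)^{k+l+1}$ with the following property. Every critical pair with $\|u\|\le1$ and $h>0$ satisfies $|q(u)|\le Ch$ for one of them.*

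*Proof.* See Appendix B.

## III. Problem Statement

Throughout, $n,m,D\ge2$. The numbers $o_1,o_2$ of inequalities are arbitrary.

**Assumption 1.** The measure $\mu_x$ has a bounded density, and no $P_{1j}(\cdot,a)$ with $a\in\mathcal A$ is the zero polynomial.

As in [1], the scheme uses an acceptance margin $\epsilon_A\in(0,1)$ and a tolerance $\epsilon_K\ge0$. For $\tau\ge0$ put

$$\Omega_\tau=\{a\in\mathcal A:\ P_{2i}(x,a)>-\tau\ \text{ for all }i\text{ and all }x\in S_1(a)\},\qquad v(\tau)=\sup_{\Omega_\tau}F.$$

Thus $\Omega_0\subseteq\mathcal A_F$ is the set of strictly feasible designs. An instance is *well posed* if $\Omega_0\neq\emptyset$ and $v(0)=P^*$.

**First stage.** Minimize $\int_{\mathcal A}p\,d\lambda$ over polynomials $p(a)$ of degree at most $d$, subject to

$$p\in Q_d(\emptyset),\qquad p-1\in Q_d(P_{11},\dots,P_{1o_1},-P_{2i}-\epsilon_K)\quad(i=1,\dots,o_2).\tag{3}$$

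The constant $1$ is feasible. An *output* $p_d$ is any feasible polynomial whose objective is at most $1$ and within $1/d$ of the infimum. The accepted designs and their best volume are

$$\mathcal A_d=\{a\in\mathcal A:\ p_d(a)\le1-\epsilon_A\},\qquad V_d=\sup_{\mathcal A_d}F,$$

with $V_d=0$ if $\mathcal A_d$ is empty. Since $p_d\ge1$ outside $\Omega_{\epsilon_K}$, we have $\mathcal A_d\subseteq\Omega_{\epsilon_K}$. Allowing multipliers of higher degree in (3) affects none of our bounds.

**Second stage.** Let $P_{d,r}$ be the supremum of $\Lambda(1)$ over linear functionals $\Lambda$ on polynomials in $(x,a)$ and $\Lambda_a$ on polynomials in $a$, both of degree at most $2r$, subject to

$$\begin{gathered}\Lambda\ge0\ \text{ on }Q_{2r}(P_{11},\dots,P_{1o_1}),\qquad\Lambda_a\ge0\ \text{ on }Q_{2r}(1-\epsilon_A-p_d),\qquad\Lambda_a(1)=1,\\ \Lambda(w^2)\le\Lambda_a\Big(\int w^2\,d\mu_x\Big)\quad\text{for all }w(x,a)\text{ of degree at most }r.\end{gathered}\tag{4}$$

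This is the moment program of [1], with the cube constraints included. By Theorem 5, $P_{d,r}\to V_d$ as $r\to\infty$ when $\mathcal A_d\ne\emptyset$.

Let $\kappa^*(n,m,D)$ be the infimum of the $\kappa>0$ such that

$$P^*-V_d=O(d^{-1/\kappa})$$

for every well-posed instance satisfying Assumption 1, with $\epsilon_K=0$, every fixed $\epsilon_A$, and every choice of outputs.

**Theorem 1.** *For all $n,m,D\ge2$,*

$$\frac{D^{(n-1)(m-1)}}{2m+2}\ \le\ \kappa^*(n,m,D)\ \le\ (4D)^{(n+3)(m+3)}.$$

*In particular, $\log\kappa^*/(nm\log D)\to1$ as $n,m,D\to\infty$.*

*Proof.* Combine Lemma 4 and Theorem 2(ii) with Theorem 5(i). ∎

## IV. Lower Bounds

### A. A Convex Body in a Polyhedron

Let $\mu_x$ be Lebesgue measure. Define $S_1(a)$ by

$$0\le x_1\le\tfrac14,\qquad x_{j-1}^D\le x_j\le\tfrac14\quad(2\le j\le n-1),\qquad x_1^2+x_{n-1}^D\le x_n\le\tfrac{2-a_1}4.\tag{5}$$

Define $S_2(a)$ by

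$$x_n-\tfrac12a_ix_1+\tfrac1{16}a_i^2-a_{i+1}\ge0\quad(1\le i\le m-1),\qquad x_n+a_i\ge0\quad(1\le i\le m).\tag{6}$$

Put $M=D^{n-1}$, so that $L=M^{m-1}$. In the $(x_1,x_n)$-plane, the shadow of $S_1(a)$ is bounded below by the curve $x_n=x_1^2+x_1^M$. The $i$-th line in the first group of (6) is a tangent to the parabola $x_n=x_1^2$, raised by $a_{i+1}$. It must fit in the gap between the parabola and the shadow, which forces $a_{i+1}\le(a_i/4)^M$. The same body is tested $m-1$ times, and the exponents multiply.

**Lemma 4.** *The instance (5)–(6) satisfies Assumption 1, is well posed, and has the following properties.*

1. *$S_1(a)$ is a convex body, $S_2(a)$ is a polyhedron, and $F$ is affine.*
2. *The unique optimal design is $a=0$. Every $a\in\mathcal A_F$ satisfies*
$$0\le a_m\le(a_1/4)^L,\qquad F(a)\le P^*(1-a_1/2).\tag{7}$$
3. *If $a\in\mathcal A$ and all $P_{2i}(\cdot,a)\ge-\eta$ on $S_1(a)$, where $\eta\ge0$, then $\operatorname{dist}(a,\mathcal A_F)\le2\eta$.*
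4. *With $\epsilon_K=0$, the generators of each module in (3) have linearly independent active gradients at every point that satisfies them.*

*Proof.* See Appendix C.

So neither a degenerate description nor a poor error bound is behind the next theorem. The cause is the thin cusp of $\mathcal A_F$ at the optimal design. Write

$$\delta_d=\epsilon_A\,(d+1)^{-2m-2}.$$

**Theorem 2.** *For the instance (5)–(6), let $p$ be any polynomial of degree at most $d$ such that*

$$p\ge0\ \text{ on }\mathcal A,\qquad p\ge1\ \text{ on }\mathcal A\setminus\mathcal A_F,\qquad\int_{\mathcal A}p\,d\lambda\le1.\tag{8}$$

*(i) If $d+1<2^L$, then $p\equiv1$.*

*(ii) Every $a\in\mathcal A$ with $p(a)\le1-\epsilon_A$ satisfies $F(a)\le P^*\big(1-\delta_d^{1/L}\big)$.*

*Proof.* See Appendix C.

Every output with $\epsilon_K=0$ satisfies (8). Since (8) mentions no certificates, the theorem is unaffected by a change of basis, by redundant constraints, or by exact positivity tests. It also holds however accurately the second stage is solved.

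### B. Illustrative Example

Take $n=m=4$ and $D=2$, so that $L=512$. There are fifteen inequalities of degree at most two, with coefficients in $\frac1{16}\mathbb Z$. At the optimal design, containment reduces to $x_4\ge0$, which has the certificate

$$x_4=(x_4-x_1^2-x_3^2)+x_1^2+x_3^2.$$

Nevertheless, with $\epsilon_K=0$ the first stage accepts nothing for $d<2^{512}-1$, whatever $\epsilon_A$ is. For fixed $\epsilon_A$, the loss then decays no faster than $d^{-10/512}$.

### C. Positive Tolerances

Theorem 2 does not cover $\epsilon_K>0$, which allows slightly infeasible designs to be accepted. On the next instance, every tolerance large enough to reveal the cusp moves the limit of the scheme by a comparable amount.

**Theorem 3.** *Let $D$ be odd. In (5), replace $0\le x_1$ by $-\frac14\le x_1$. In the second group of (6), keep only $i=m$. The resulting instance satisfies Assumption 1 and is well posed. For all $d\ge1$, $\epsilon_A\in(0,1)$ and $\epsilon_K\ge0$,*

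$$\sup_{d'\ge d}|V_{d'}-P^*|\ \ge\ \tfrac12P^*(\delta_d/3)^{1/L}.$$

*Proof.* See Appendix D.

### D. Other Sum of Squares Methods

A common alternative to the first stage is to search directly for a design together with a certificate of containment, which is a nonconvex problem. Say that $a$ is *certified in degree $d$* if each $P_{2i}(\cdot,a)$ lies in the degree-$d$ preordering generated by the $P_{1j}(\cdot,a)$ and the $1-x_k^2$. This includes Putinar certificates. Even a global solution of that search can be slow.

**Theorem 4.** *Let $D\ge3$. In (5), write $x_1\ge0$ as $x_1^3\ge0$, and add $x_1+a_m\ge0$ to (6). The resulting instance satisfies Assumption 1 and is well posed. Every design certified in degree $d$ satisfies*

$$F(a)\le P^*\big(1-(256d^3)^{-1/L}\big).$$

*Proof.* See Appendix E.

## V. Upper Bounds

**Theorem 5.** *Suppose that Assumption 1 holds. Fix $\epsilon_A\in(0,1)$ and $\epsilon_K\ge0$ with $\Omega_{\epsilon_K}\ne\emptyset$, and put $v=v(\epsilon_K)$. There is a constant $C$, depending on the instance, $\epsilon_A$ and $\epsilon_K$, such that the following hold for every choice of outputs.*

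*(i) $v-Cd^{-1/U}\le V_d\le v$ for all $d\ge1$.*

*(ii) For each $\varepsilon\in(0,1)$ there are $d,r\le C\varepsilon^{-U}$ with $v-\varepsilon\le V_d\le P_{d,r}\le v+\varepsilon$.*

*(iii) If $\mathcal A_d\ne\emptyset$, then $P_{d,r}\to V_d$ as $r\to\infty$.*

*(iv) If $\epsilon_K=0$ and $d\ge C$, some design certified in degree $d$ has $F(a)\ge v-Cd^{-1/U}$.*

*Proof.* See Appendix F.

For a well-posed instance with $\epsilon_K=0$ we have $v=P^*$. Part (iv) is then the upper bound that corresponds to Theorem 4.

The region of attraction problem in [1] has $\Omega_0=\emptyset$, because its containment inequality is tight at the origin. It is solved there with $\epsilon_K>0$. Theorem 5 applies to that setting and identifies the limit as $v(\epsilon_K)$.

**Remark.** Without a containment constraint, the first stage is not needed. Step 4 of Appendix F then gives accuracy $\varepsilon$ at order $r=O(\varepsilon^{-100(n+m)D})$. Under Assumption 1, the exponential growth of the exponent is therefore due to containment.

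## VI. Application in Systems and Control

The lower bound already occurs for invariant sets of an affine system that reaches its equilibrium in two steps. On $\mathbb R^n\times\mathbb R^2$, let

$$f(x,z)=\big(x^\circ,(x_1,x_n)\big),\qquad x^\circ=(\tfrac18,\dots,\tfrac18).$$

Let $\Pi(a)\subseteq[-1,1]^2$ be the polygon defined by (6), with $(z_1,z_2)$ in place of $(x_1,x_n)$. Consider the convex candidate sets

$$\mathcal V(a)=S_1(a)\times\Pi(a).$$

Unlike the template in [1], these use several inequalities.

**Corollary 1.** *The set $\mathcal V(a)$ is invariant exactly when $a\in\mathcal A_F$, and $\mathcal V(0)$ is the largest invariant candidate. Let $p$ satisfy (8) and have degree at most $d$. Then $p\equiv1$ if $d+1<2^L$, and every $a\in\mathcal A$ with $p(a)\le1-\epsilon_A$ satisfies*

$$\operatorname{vol}\mathcal V(a)\le\big(1-\delta_d^{1/L}\big)\operatorname{vol}\mathcal V(0).$$

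*Proof.* See Appendix G.

## VII. Conclusion

On well-posed instances satisfying Assumption 1, the two-stage scheme with $\epsilon_K=0$ and fixed $\epsilon_A$ converges at a polynomial rate. Its worst-case exponent is $D^{\Theta(nm)}$ as the dimensions grow. For $D\ge3$, the same is true of the best design with a Putinar or Schmüdgen certificate of containment.

Two questions remain open. The first is the gap between the bases $D$ and $4D$. The second concerns margins $\epsilon_A$ that decrease faster than every power of $1/d$. Theorem 2(i) still applies to them, but Theorem 2(ii) no longer gives a polynomial lower bound.

## Appendix A: Proof of Lemma 2

Constants here depend only on $N$ and $s$. Fix a smooth $\omega:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. Put

$$G_j=2R\,\omega(Rg_j),\qquad H=f-\frac1{2R}-\sum_{j\ge1}G_j^2g_j.$$

Each term $-G_j^2g_j$ is nonnegative, and it exceeds $4R$ where $g_j<-1/R$. Hence $H\ge1/(2R)$ on the cube. With $G_0=\sqrt H$,

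$$f-\frac1{2R}=G_0^2+\sum_{j\ge1}G_j^2g_j.$$

Substitute $z_k=\cos\theta_k$. By Bernstein's inequality, the $\theta$-derivatives of order $\nu$ of $f$ and $g_j$ are at most $R^{\nu+1}$. By the chain and product rules, the derivatives of order $\nu\le N+1$ satisfy these bounds:

- $O(R^{3\nu+1})$ for $G_j$ with $j\ge1$;
- $O(R^{3\nu+3})$ for $H$;
- $O(R^{7\nu})$ for $G_0$ when $\nu\ge1$, using $H\ge1/(2R)$.

So all derivatives of the $G_j$ and $g_j$ of order at most $N+1$ are $O(\Gamma)$, where $\Gamma=R^{7(N+1)}$.

Expand in the products $T_\alpha=\prod_kT_{\alpha_k}(z_k)$ of Chebyshev polynomials. Let $\|\cdot\|_1$ be the sum of the absolute values of the coefficients, which is a submultiplicative norm. Integration by parts bounds the coefficients of $G_j$ and $g_j$ by $O(\Gamma(1+|\alpha|)^{-N-1})$. These functions therefore have norm $O(\Gamma)$. The truncation $q_j$ of $G_j$ to degree $\ell_0$ satisfies $\|G_j-q_j\|_1=O(\Gamma/\ell_0)$.

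The polynomial

$$e=f-\frac1{2R}-q_0^2-\sum_{j\ge1}q_j^2g_j$$

thus has $\|e\|_1=O(\Gamma^3/\ell_0)$. This is at most $1/(2R)$ for some $\ell_0=O(R^{21N+22})$. Then $1/(2R)+e$ is a nonnegative combination of $1$ and the polynomials $1\pm T_\alpha$ with $|\alpha|\le2\ell_0+R$.

Finally,

$$1\pm T_\alpha=\tfrac12(1\pm T_\alpha)^2+\tfrac12\sum_k\Big(\prod_{i<k}T_{\alpha_i}(z_i)^2\Big)\big(1-T_{\alpha_k}(z_k)^2\big),$$

and each $1-T_{\alpha_k}(z_k)^2$ is $1-z_k^2$ times a square. So $1\pm T_\alpha\in Q_{2|\alpha|}(\emptyset)$, and the lemma follows. ∎

## Appendix B: Proof of Lemma 3

Define the degree of a complex affine variety as the sum of the degrees of its irreducible components. We use three facts from [20]. The degree does not increase under intersection with an affine subspace. It does not increase on taking the closure of a linear image. A proper subvariety of degree $e$ lies in the zero set of a nonzero polynomial of degree at most $e$.

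For fixed $(u,z,h)$, condition (2) imposes $l+1$ linear equations on the admissible coordinates of $w$. We may therefore assume that $w$ is supported on a set $J$ with $|J|\le l+1$ and $g_j=h$ for $j\in J$. Fix $J$, and let $Z\subseteq\mathbb C^{k+l+1}\times\mathbb C^J$ be defined by

$$\sum_{j\in J}w_j=1,\qquad\sum_{j\in J}w_j\nabla_zg_j=0,\qquad g_j=h\quad(j\in J).$$

On the smooth part of each component of $Z$,

$$dh=\sum_jw_j\,dg_j=\Big(\sum_jw_j\nabla_ug_j\Big)\cdot du.$$

The differential of the projection to $(u,h)$ is thus nowhere surjective. By generic smoothness, the closure $Y$ of the image of $Z$ is a proper subvariety of $\mathbb C^{k+1}$.

The equations of $Z$ have degree at most $D$ in $(u,z,h)$ and at most $1$ in $w$. The monomials with these degree bounds embed $\mathbb C^{k+l+1}\times\mathbb C^J$ as an affine Segre–Veronese variety of degree

$$\binom{k+l+1+|J|}{|J|}D^{k+l+1}\le(4D)^{k+l+1}.$$

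Under this embedding, $Z$ is an affine-linear section and the projection is linear. So a nonzero polynomial $Q(u,h)$ of at most this degree vanishes on $Y$.

Replace $Q$ by a nonzero real or imaginary part, and divide by the largest power of $h$ that divides it. The result still vanishes at the real points of $Y$ with $h>0$, and $q=Q(\cdot,0)$ is nonzero. At such a point with $\|u\|\le1$ and $h\le1$,

$$|q(u)|=|Q(u,0)-Q(u,h)|\le Ch.$$

For $h>1$ the bound is trivial. There are finitely many sets $J$. ∎

## Appendix C: Proofs of Lemma 4 and Theorem 2

**Proof of Lemma 4.** Assumption 1 is clear. All coordinates are nonnegative on $S_1(a)$, so (5) defines a convex set, and it has interior points.

The lower bound on $x_n$ in (5) lies in $[0,\frac18]$, and the upper bound lies in $[\frac14,\frac34]$. Let $b$ be the volume of the projection of $S_1(a)$ to the first $n-1$ coordinates. Then $F(a)=F(0)-ba_1/4$ and $F(0)\le b/2$. Hence

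$$F(a)=F(0)(1-\gamma a_1),\qquad\gamma\ge\tfrac12.\tag{9}$$

For $x_1=u$, the least value of $x_n$ on $S_1(a)$ is $u^2+u^M$. The minima over $S_1(a)$ of the polynomials in (6) are therefore $\varphi(a_i)-a_{i+1}$ and $a_i$, where

$$\varphi(t)=\min_{0\le u\le1/4}\big[(u-t/4)^2+u^M\big].$$

We have $\varphi(0)=0$ and $0<\varphi(t)\le(t/4)^M$ for $0<t\le1$. Thus

$$\mathcal A_F=\{a\in\mathcal A:\ a_i\ge0\text{ for all }i,\ \ a_{i+1}\le\varphi(a_i)\text{ for }i<m\},$$

and $\Omega_0$ is given by the corresponding strict inequalities. With (9), this proves parts 1 and 2. The designs with $a_1=t>0$ and $a_{i+1}=\varphi(a_i)/2$ lie in $\Omega_0$ and tend to $0$ with $t$. So the instance is well posed.

For part 3, note that $\varphi$ is $\frac14$-Lipschitz on $[-1,1]$. Put $a_1'=\max(a_1,0)$, and let $a'_{i+1}$ be the projection of $a_{i+1}$ onto $[0,\varphi(a_i')]$. Then $a'\in\mathcal A_F$, $|a_1'-a_1|\le\eta$, and

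$$|a'_{i+1}-a_{i+1}|\le\eta+\tfrac14|a_i'-a_i|.$$

Hence $\|a'-a\|\le2\eta$.

For part 4, the cube constraints on $x$ are never active. At most one of the two bounds on each $x_j$ in (5) is active, and their $x$-gradients form a triangular system. These gradients are therefore independent, also together with those of the cube constraints on $a$.

Now suppose that the additional generator $-P_{2i}$ is active. In the first group of (6), this forces $0\le a_{i+1}\le\frac{15}{16}$, so no other active constraint involves $a_{i+1}$. In the second group, it forces $-\frac34\le a_i\le0$, so no other active constraint involves $a_i$, unless $i=1$ and the upper bound on $x_n$ is active. In that case $(x_n,a_1)$ occurs in exactly two active constraints, with independent gradients $(-1,-1)$ and $(-1,-\frac14)$. In each case, the new multiplier in a linear dependence must vanish. ∎

**Proof of Theorem 2.** (i) Let $q(s)$ be the mean of $p-1$ over the slice $a_m=s$. By (7) and (8), $q\ge0$ outside $[0,4^{-L}]$, and $\int q\,d\lambda\le0$. Lemma 1(2) gives

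$$\int|q|\,d\lambda\le2\int\max(-q,0)\,d\lambda\le4^{-L}\|q\|\le4^{-L}(d+1)^2\int|q|\,d\lambda.$$

If $d+1<2^L$, then $q\equiv0$. On every slice with $s<0$, the polynomial $p-1$ is then nonnegative with mean zero, so it vanishes there. Hence $p\equiv1$.

(ii) Lemma 1(1) and (2) give

$$\|\partial_mp\|\le(d+1)^{2m+2}.\tag{10}$$

If $p(a)\le1-\epsilon_A$, then $a\in\mathcal A_F$. Since $p\ge1$ where $a_m<0$, continuity gives $p(a_1,\dots,a_{m-1},0)\ge1$. By (10), $a_m\ge\delta_d$. Now (7) gives $a_1\ge4\delta_d^{1/L}$, and the claim follows. ∎

## Appendix D: Proof of Theorem 3

Here $M\ge3$ is odd. Since $t\mapsto t^D$ is increasing, the least value of $x_n$ for $x_1=u$ is still $u^2+u^M$, which is nonnegative. So (9) still holds, and

$$\Omega_\tau=\{a\in\mathcal A:\ a_m>-\tau,\ \ a_{i+1}<\varphi(a_i)+\tau\text{ for }i<m\},$$

where the minimum defining $\varphi$ is now over $|u|\le\frac14$.

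We claim that

$$-|t|^M\le\varphi(t)\le(t/4)^M\quad(|t|\le1),\qquad\varphi(t)>0\quad(0<t\le1).$$

For the upper bound, take $u=t/4$. The lower bound is clear when $|u|\le|t|/2$. Otherwise $(u-t/4)^2\ge u^2/4\ge|u|^M$. For positivity, let $t>0$. If $u>0$, then $u^M>0$. If $u\le0$, then $(u-t/4)^2>u^2\ge|u|^M$.

It follows that feasible designs have all $a_i\ge0$, and that $P^*=F(0)$. Well-posedness follows as in Appendix C. Write $\tau=\epsilon_K$ and $\delta=\delta_d$.

*Case $\tau>\delta/3$.* Put $a_1=-(\delta/3)^{1/L}$ and $a_{i+1}=-|a_i|^M$. Then $a_{i+1}\le\varphi(a_i)$ and $a_m=-\delta/3$, so $a\in\Omega_\tau$. By (9),

$$v(\tau)\ge P^*\big(1+\tfrac12(\delta/3)^{1/L}\big).$$

Theorem 5(i) gives $V_{d'}\to v(\tau)$, which proves the bound.

*Case $\tau\le\delta/3$.* The bound is clear if $\mathcal A_d$ is empty, so let $a\in\mathcal A_d$. The output $p_d$ satisfies (10), and it is at least $1$ on the slice $a_m=-\tau$. Hence $a_m\ge\delta-\tau\ge2\delta/3\ge2\tau$.

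If $a_{i+1}\ge2\delta/3$, then

$$(a_i/4)^M>a_{i+1}-\tau\ge a_{i+1}/2,$$

so $a_i\ge a_{i+1}^{1/M}\ge a_{i+1}$. By downward induction, $a_1\ge(2\delta/3)^{1/L}$. Then (9) gives $V_d\le P^*\big(1-\frac12(\delta/3)^{1/L}\big)$. ∎

## Appendix E: Proof of Theorem 4

The changes affect none of $S_1(a)$, $\mathcal A_F$ and $\Omega_0$. So the instance is well posed, and (7) still holds.

Let $a$ be certified in degree $d$, and hence feasible. Restrict the certificate of $x_1+a_m$ to the segment

$$x=(u,\tfrac18,\dots,\tfrac18),\qquad|u|\le\tfrac18.$$

On it, every generator other than $x_1^3$ is positive. Collecting the terms that contain this generator gives

$$u+a_m=s_0(u)+q(u),\qquad q(u)=u^3s_1(u),$$

where $\deg q\le d$ and $s_0,s_1\ge0$ on the segment.

On $[0,\frac18]$ we have $0\le q\le2$. Repeated use of Markov's inequality gives $|q^{(k)}(0)|\le2(16d^2)^k$. Since $q$ vanishes to order three at $0$, for $0<s\le1/(16d^2)$ we obtain

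$$|q(-s)|\le2\sum_{k\ge3}\frac{(16d^2s)^k}{k!}\le(16d^2s)^3.$$

Evaluating the certificate at $u=-s$ gives $a_m\ge s-4096\,d^6s^3$. The choice $s=1/(128d^3)$ yields $a_m\ge1/(256d^3)$. Now apply (7). ∎

## Appendix F: Proof of Theorem 5

The constants $c,C>0$ depend on the instance, $\epsilon_A$ and $\epsilon_K$. Write $\Omega=\Omega_{\epsilon_K}$ and

$$E=(4D)^{(n+1)(m+1)+1},\qquad E'=(4D)^{n+m+1}.$$

**Step 1: Continuity of the volume.** By Assumption 1 and compactness, the norms $\|P_{1j}(\cdot,a)\|$ are bounded below uniformly in $a$. Lemma 1(3) and the bounded density give

$$\mu_x\{x:\ P_{1j}(x,a)\ge-\eta\text{ for all }j\}\le F(a)+C\eta^{1/D}.\tag{11}$$

Consequently $|F(a)-F(a')|\le C\|a-a'\|^{1/D}$. Choose $a^\circ$ in the closure of $\Omega$ with $F(a^\circ)=v$.

**Step 2: The feasibility margin.** Put $g_{i0}=P_{2i}+\epsilon_K$ and $g_{ij}=-P_{1j}$ for $j\ge1$. Define

$$\psi(a)=\min_i\ \min_{x\in\chi}\ \max_{j\ge0}\ g_{ij}(x,a).$$

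This function is Lipschitz, and $\Omega=\{\psi>0\}$. Let $B_t=\{a\in\mathcal A:\|a-a^\circ\|\le t\}$ and $h(t)=\max_{B_t}\psi$, which is positive for $t>0$. We prove that

$$h(t)\ge ct^E\quad\text{for small }t>0,\tag{12}$$
$$\lambda\{0<\psi\le\eta\}\le C\eta^{1/E'}.\tag{13}$$

Call a coordinate of a point in a box *free* if it is not at an endpoint of its interval.

For (13), let $(i,x)$ attain $\psi(a)>0$, and let $z$ list the free coordinates of $x$. At a minimum of a maximum of smooth functions, some convex combination of the active $z$-gradients vanishes. So $(a,\psi(a))$ is critical for one of finitely many families, with $k=m$ and $l\le n$. Lemma 3 and Lemma 1(3) give (13).

For (12), fix $t\in(0,1]$. Replace $\max_jg_{ij}$ by

$$G_i^\nu=\nu^{-1}\log\sum_je^{\nu g_{ij}},$$

and let $\psi^\nu=\min_{i,x}G_i^\nu$. Then $\psi^\nu\to\psi$ uniformly as $\nu\to\infty$. Let $a^\nu$ maximize $\psi^\nu$ on $B_t$.

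By Danskin's theorem, a directional derivative of $\psi^\nu$ is the least directional derivative of $G_i^\nu(x,\cdot)$ over the minimizing pairs $(i,x)$. At $a^\nu$ it is nonpositive in every direction supported on the free coordinates. Separation and Carathéodory's theorem therefore give minimizing pairs $(i_0,x^0),\dots,(i_m,x^m)$ and convex weights $\theta_0,\dots,\theta_m$ such that

$$\sum_{k=0}^m\theta_k\nabla_aG^\nu_{i_k}(x^k,a^\nu)$$

vanishes in the free coordinates of $a^\nu$. Also, $\nabla_xG^\nu_{i_k}(x^k,a^\nu)$ vanishes in the free coordinates of $x^k$.

Each $\nabla G_i^\nu$ is a convex combination of the $\nabla g_{ij}$, with weights proportional to $e^{\nu g_{ij}}$. Pass to a subsequence along which the indices are constant and all points and weights converge. Denote the limit points by $a,x^0,\dots,x^m$. A coordinate that is free in the limit is free for large $\nu$. Moreover $\psi(a)=h(t)$, and the weight of any $g_{i_kj}$ with $g_{i_kj}(x^k,a)<h(t)$ tends to zero.

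Let $z$ list the free coordinates of $a,x^0,\dots,x^m$. There are at most $m+n(m+1)$ of them. Every other coordinate equals $\pm1$ or $a^\circ_l\pm t$. After these substitutions, the $g_{i_kj}(x^k,a)$ are polynomials of degree at most $D$ in $(t,z)$. Only finitely many such families arise as $t$ varies.

The products of the $\theta_k$ with the limiting weights satisfy (2), so $(t,h(t))$ is critical. By Lemma 3, $|q(t)|\le Ch(t)$ for one of finitely many nonzero polynomials of degree at most $E$. Each of them satisfies $|q(t)|\ge ct^E$ for small $t>0$. This proves (12).

**Step 3: The first stage.** For $\eta\in(0,1)$, put

$$\zeta_\eta(s)=\min\{1,\max\{0,2-s/\eta\}\}.$$

Lemma 1(4) gives a polynomial $\tilde p$ of degree $O(\eta^{-2})$ with

$$\zeta_\eta(\psi)+\eta\le\tilde p\le\zeta_\eta(\psi)+3\eta\quad\text{on }\mathcal A.$$

Suppose that a point of $\chi\times\mathcal A$ has all $P_{1j}\ge-\eta$ and $-P_{2i}-\epsilon_K\ge-\eta$. Then $\psi\le\eta$, so $\tilde p-1\ge\eta$ there. Also $\tilde p\ge\eta$ everywhere. By Lemma 2 with $R=C\eta^{-2}$, the polynomial $\tilde p$ is feasible in (3) once $d\ge C\eta^{-100(n+m)}$.

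By (13), $\int\tilde p\,d\lambda\le\lambda(\mathcal A\setminus\Omega)+C\eta^{1/E'}$. The output $p_d$ is at least $1$ outside $\Omega$ and is optimal to within $1/d$. Hence, for large $d$,

$$\int_\Omega p_d\,d\lambda\le Cd^{-1/(100(n+m)E')}.\tag{14}$$

By (12) and the Lipschitz property of $\psi$, the set $\Omega\cap B_{2t}$ has measure at least $ct^{mE}$ for small $t$. If it misses $\mathcal A_d$, the integral in (14) is at least $(1-\epsilon_A)ct^{mE}$. This is impossible for

$$t=Cd^{-1/(100m(n+m)EE')}$$

with $C$ large enough. So $\mathcal A_d$ meets $B_{2t}$, and Step 1 gives

$$V_d\ge v-Cd^{-1/\kappa_1},\qquad\kappa_1=100m(n+m)DEE'=25m(n+m)(4D)^{(n+2)(m+2)}.\tag{15}$$

Since $(4D)^{n+m+5}\ge8^5(n+m)^4$, we have

$$100m(n+m)\,\kappa_1\le U.\tag{16}$$

The inequality $V_d\le v$ follows from $\mathcal A_d\subseteq\Omega$. Enlarging $C$ to cover small $d$ proves (i).

**Step 4: The second stage.** For $a\in\mathcal A_d$, the measures $\mu_x|_{S_1(a)}\times\delta_a$ and $\delta_a$ define a feasible point of (4), where $\delta_a$ is the Dirac measure at $a$. Hence $P_{d,r}\ge V_d$ whenever $\mathcal A_d\neq\emptyset$.

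Let $\rho=\max_j(-P_{1j})$. Choose a polynomial $w(x,a)$ of degree $O(\eta^{-2})$ with

$$\zeta_\eta(\rho)+\eta\le w\le\zeta_\eta(\rho)+3\eta\quad\text{on }\chi\times\mathcal A.$$

Then $w^2-1\ge\eta$ wherever all $P_{1j}\ge-\eta$. By (11), the polynomial $J(a)=\int w^2\,d\mu_x$ satisfies

$$J\le F+C_1\eta^{1/D}\quad\text{on }\mathcal A.$$

Take $\eta=1/d$, $\beta=v+C_1\eta^{1/D}+\eta$ and $g=1-\epsilon_A-p_d$. Where $g\ge-\epsilon_A/2$, we have $p_d<1$. Such a design lies in $\Omega$, so $\beta-J\ge\eta$ there. Lemma 1(2) gives $\|g\|\le Cd^{2m}$.

Lemma 2 with $R=Cd^{2m}$ now shows that, for $r\ge Cd^{100m(n+m)}$,

$$w^2-1\in Q_{2r}(P_{11},\dots,P_{1o_1}),\qquad\beta-J\in Q_{2r}(g).$$

Every feasible point of (4) therefore satisfies

$$\Lambda(1)\le\Lambda(w^2)\le\Lambda_a(J)\le\beta.$$

So $P_{d,r}\le v+Cd^{-1/D}$. Taking $d=\lceil C\varepsilon^{-\kappa_1}\rceil$ and using (15) and (16) proves (ii).

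For (iii), fix $d$ and let $\eta\in(0,1)$ be arbitrary. By continuity and compactness, $F\le V_d+\eta$ on $\{a\in\mathcal A:g\ge-1/R\}$ for all large $R$. The same argument with $\beta=V_d+C_1\eta^{1/D}+2\eta$ gives $P_{d,r}\le\beta$ for large $r$. Let $\eta\to0$.

**Step 5: Certified designs.** Let $\epsilon_K=0$. By (12), some $a\in B_t$ has $\psi(a)\ge\eta:=ct^E$. Every $x\in\chi$ with all $P_{1j}(x,a)\ge-\eta/2$ then has all $P_{2i}(x,a)\ge\eta$.

By Lemma 2, this design is certified in degree $Ct^{-50nE}$. By Step 1, $F(a)\ge v-Ct^{1/D}$. Since $50nDE\le U$, part (iv) follows. ∎

## Appendix G: Proof of Corollary 1

For every $a\in\mathcal A$, we have $x^\circ\in S_1(a)$ and $(0,1)\in\Pi(a)$. So $f(\mathcal V(a))\subseteq\mathcal V(a)$ exactly when $(x_1,x_n)\in\Pi(a)$ for all $x\in S_1(a)$. This is the condition $a\in\mathcal A_F$.

The polygon $\Pi(0)$ has area $2$. For $a\in\mathcal A_F$, the polygon $\Pi(a)$ lies in $\{z_2\ge-a_m\}$, and $a_m\le a_1/16$ by (7). Hence

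$$\operatorname{vol}\mathcal V(a)\le(1-a_1/2)(1+a_1/16)\operatorname{vol}\mathcal V(0)\le(1-a_1/4)\operatorname{vol}\mathcal V(0).$$

Now use Theorem 2(i) and the bound $a_1\ge4\delta_d^{1/L}$ from Appendix C. ∎
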